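# Greedy Is Safer: Residual versus Dual Directions in Sparse Subspace Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse subspace clustering represents each data point by other points, using either basis pursuit (BP) or orthogonal matching pursuit (OMP). On a subspace of dimension $d$, the correctness of BP is certified by one dual direction per point, whereas OMP needs $d$ residual directions. OMP is therefore regarded as the faster but less reliable method. We show that for uniformly sampled data the comparison is reversed. The two certificates exclude portions of the subspace whose measures have exactly the same distribution. At every sample size and in every dimension, a point outside the subspace is no more likely to violate the OMP certificate than the BP certificate. The advantage extends to the algorithms when there are many random subspaces. At every sampling density $\rho>1$ there is a regime in which OMP is subspace preserving for almost all points and BP for almost none. For large $\rho$, BP needs a density of order $\rho\log^2\rho$ to match OMP, and this order is sharp.

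## 1. Introduction

Images of faces, trajectories of moving objects and many other kinds of data lie near a union of low-dimensional subspaces. Subspace clustering is the task of sorting such data by subspace. Sparse subspace clustering (SSC) [5] writes each point as a sparse combination of the others and clusters the resulting graph. A representation is *subspace preserving* if it uses only points from the correct subspace. It can be computed by $\ell_1$ minimization (SSC-BP) or greedily (SSC-OMP [4, 19]).

**Residual and Dual Directions.** Soltanolkotabi and Candès [14] certify BP by checking that the points of other subspaces are far from a *dual direction*. You, Robinson and Vidal [19] certify OMP by checking that they are far from all *residual directions*. They observe that no general relation between these two kinds of directions is known. Since there are $d$ times more residual directions, they expect OMP to succeed less often. Their bounds for random subspaces give the same dimension requirement for both methods and a lower success probability for OMP.

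This count does not account for the margin that each direction enjoys. We ask how the two certificates compare when their true margins are kept, and whether the answer affects the algorithms.

**Paper Contributions.** For points drawn uniformly from their subspace, we prove the following.

1. The parts of the subspace excluded by the two certificates have measures with the **same Beta distribution** (Theorem 1).
2. For **arbitrary** subspaces, OMP has no more violations than BP in expectation. If the other points are isotropic, the numbers of violations are stochastically ordered (Theorem 2). Comparisons with nearest neighbors and the Lasso follow.
3. For many **random** subspaces, OMP succeeds in a strictly smaller ambient dimension than BP, at every density $\rho>1$. For large $\rho$ the gain amounts to a factor $\Theta(\log^2\rho)$ in sample size (Theorem 3). This concerns the outputs of the algorithms, not only their certificates.

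**Related work.** The closest work is that of Robinson, Vidal and You [12], who call our two certificates the instance residual and instance dual conditions. They show that the conditions become equivalent when imposed on *all* vectors of the subspace at once. Further sufficient conditions for greedy methods on random data appear in [9, 16]. We know of no earlier result that orders the two methods in a random subspace model. In classical sparse recovery, OMP is known to benefit from decaying coefficients [13].

We use Tukey's statistically equivalent blocks [7, 17], moment arguments of Campi and Garatti [1, 2], and the Brownian description of OMP residuals due to Fletcher and Rangan [6]. Theorem 2 also needs a spherical form of the Gaussian S-inequality of Latała and Oleszkiewicz [10], for which we include a proof. Theorems 1 and 3 do not depend on it.

## 2. Safe Regions of OMP and BP

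Let $S\subset\mathbb R^D$ be a subspace of dimension $2\le d<D$, with orthogonal projection $P$ and unit sphere $\mathbb S$. Let $\sigma$ be the uniform probability measure on $\mathbb S$. The point $x$ to be represented and the *own points* $a_1,\dots,a_M$, where $M\ge d$, are independent with law $\sigma$. The *foreign points* $y_1,\dots,y_L$ are unit vectors outside $S$, jointly independent of $(x,a_1,\dots,a_M)$. The dictionary $X$ consists of the own and foreign points.

BP minimizes $\|c\|_1$ subject to $x=Xc$. OMP starts from the residual $q_0=x$. At step $k$ it selects the column with the largest absolute inner product with $q_{k-1}$. It then lets $q_k$ be the component of $x$ orthogonal to all selected columns. We stop after at most $d$ steps, as in the synthetic experiments of [19], and output the least squares coefficients.

Both certificates are built from the own points alone. From now on, $q_k$ denotes the residuals of OMP run on the own points. The residual directions and their *margins* are
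$$w_k=\frac{q_{k-1}}{\|q_{k-1}\|},\qquad h_k=\max_j|\langle w_k,a_j\rangle|,\qquad k=1,\dots,d.$$
Let $\nu\in S$ maximize $\langle x,\nu\rangle$ subject to $|\langle\nu,a_j\rangle|\le1$ for all $j$. It is almost surely unique (Appendix A). The dual direction is $\nu/\|\nu\|$, and its margin is $h_{\rm BP}=1/\|\nu\|$.

**Definition 1.** The *safe regions* are
$$K_k=\{z\in S:|\langle w_i,z\rangle|\le h_i\text{ for all }i\le k\},\qquad K_{\rm OMP}=K_d,$$
$$K_{\rm BP}=\{z\in S:|\langle\nu,z\rangle|\le1\}.$$
The *exposure* of a region $K$ is $U(K)=\sigma(\mathbb S\setminus K)$. A point $y$ *violates* $K$ if $Py\notin K$. We write $Z_{\rm OMP}$ and $Z_{\rm BP}$ for the numbers of foreign points violating the two regions.

**Lemma 1.** *Almost surely:*

1. *The first $k$ selections of OMP are own points if and only if no foreign point violates $K_k$. Its output is subspace preserving if and only if $Z_{\rm OMP}=0$.*
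2. *If $Z_{\rm BP}=0$, every solution of BP is subspace preserving.*

The sufficiency statements are known [12, 14, 19]. When $Z_{\rm OMP}=0$ the residual vanishes after $d$ steps, so our positive results also hold with any larger iteration limit.

A *slab* is a set $\{z\in S:|\langle w,z\rangle|\le h\}$ with $\|w\|=1$ and $h>0$. We put $\tau_m(h)=\Pr(|\theta_1|>h)$ for $\theta$ uniform on the unit sphere of $\mathbb R^m$, so this slab has exposure $\tau_d(h)$.

## 3. Theoretical Comparison of SSC-OMP and SSC-BP

We first compare the regions within $S$, then add arbitrary subspaces, and finally take the subspaces to be random. Complete proofs are in the appendices.

### 3.1. Single Subspace Model

Let $U_{(1)}<\dots<U_{(M)}$ be the order statistics of $M$ independent uniform variables on $[0,1]$.

**Theorem 1.** *The vector $(U(K_1),\dots,U(K_d))$ has the law of $(U_{(1)},\dots,U_{(d)})$, and $U(K_{\rm BP})$ has the law of $U_{(d)}$. In particular, $U(K_{\rm OMP})$ and $U(K_{\rm BP})$ are both $\mathrm{Beta}(d,M-d+1)$.*

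Thus, in distribution, the single dual direction excludes as much as all $d$ residual directions together. The dual direction is normal to a facet of $\operatorname{conv}(\pm a_j)$, so it points into a hole in the data. A residual direction is determined by $x$ and the points already selected, and is not aimed at a hole.

### 3.2. Arbitrary Subspace Model

A foreign point projects to the interior of the unit ball of $S$. What matters is therefore how much of each smaller sphere is excluded. At a given exposure, a slab is the worst shape.

**Lemma 2.** *Let $K$ be a finite intersection of slabs, and let $K'$ be a slab with $U(K)=U(K')\in(0,1)$. Then $U(tK)\le U(tK')$ for all $t\ge1$.*

**Definition 2.** The foreign points are *isotropic* if they are independent and each $Py_l$ has a rotation invariant law in $S$.

Uniform outliers in $\mathbb R^D$ are isotropic. So are uniform samples from fixed $d$-dimensional subspaces, each of which has all its principal angles with $S$ equal.

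**Theorem 2.** *Let $M\ge d\ge2$ and $D>d$.*

1. *For every unit vector $y$,*
$$\Pr(y\text{ violates }K_{\rm OMP})\le\Pr(y\text{ violates }K_{\rm BP}).$$
*Hence $\mathbb EZ_{\rm OMP}\le\mathbb EZ_{\rm BP}$ for every arrangement of the other subspaces.*
2. *If the foreign points are isotropic, then $\Pr(Z_{\rm OMP}>j)\le\Pr(Z_{\rm BP}>j)$ for every $j\ge0$.*
3. *If each foreign point is marginally uniform on the unit sphere of $\mathbb R^D$, then for fixed $d$ and $D$,*
$$\lim_{M\to\infty}\frac{\mathbb EZ_{\rm OMP}}{\mathbb EZ_{\rm BP}}=\prod_{j=1}^{d-1}\frac{j+1}{j+\kappa},\qquad\kappa=\frac{D-1}{d-1}.$$

Counting directions suggests that the last ratio should be $d$. It is in fact below one, and of order $d^{1-\kappa}$ when $\kappa$ is bounded.

### 3.3. Random Subspace Model

BP can succeed even when $Z_{\rm BP}>0$, because its dual solution may leave $S$. We now show that OMP can nevertheless outperform BP itself. The key is that all $d$ margins of OMP exceed the margin of BP.

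Let $Q(b)=\Pr(|g|>b)$ for a standard normal $g$, and put $p(\rho)=Q^{-1}(1/\rho)$. Fix a density $\rho>1$, let $M=\lceil\rho d\rceil$, and let $d\to\infty$. Theorem 1 gives $\tau_d(h_{\rm BP})\to1/\rho$, and so
$$\sqrt d\,h_{\rm BP}\to p(\rho)\quad\text{in probability}.\tag{1}$$

**Lemma 3.** *For every $\rho>1$ there are numbers $\rho<\rho_-\le\rho_+<\infty$ such that, with probability tending to one,*
$$p(\rho_-)\le\sqrt d\,\min_kh_k\le p(\rho_+).$$
*For large $\rho$ one may take $\rho_-=\frac1{200}\rho\log^2\rho$ and $\rho_+=30\rho\log^2\rho$.*

*Idea of proof.* The inner products of a Gaussian vector with the residual directions are samples of an Ornstein–Uhlenbeck process. By Theorem 1, this process first crosses the scaled margins at an essentially constant rate. One small margin would cause too many first crossings shortly before it.

In the *fully random model* of [14, 19], $n$ subspaces of dimension $d$ are drawn independently and uniformly. Each receives $M+1$ independent uniform unit vectors.

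**Theorem 3.** *In the fully random model, fix $\rho>1$ and let $d\to\infty$ with*
$$\frac{2d\log n}{D}\to\beta^2\in(0,\infty),\qquad\frac{\log d}{\log n}\to\eta\in[0,1).$$
*For a given data point, each of the following holds with probability tending to one.*

1. *Every BP solution is subspace preserving if $(1+\eta)\beta^2<p(\rho)^2$. None is if $(1-\eta)\beta^2>p(\rho)^2$.*
2. *The OMP output is subspace preserving if $(1+2\eta)\beta^2<p(\rho_-)^2$. It is not if $\beta^2>p(\rho_+)^2$.*

**Corollary 1.** *For every $\rho>1$ there are constants $A,C$ with the following property. If $n=\lceil d^A\rceil$ and $D=\lceil Cd\log d\rceil$, the fraction of subspace-preserving representations tends in probability to $1$ for SSC-OMP and to $0$ for SSC-BP. For any fixed $\rho'\in(1,\rho_-)$, the constants can be chosen so that this remains true when SSC-BP is run at density $\rho'$.*

When $\eta=0$, both methods need an ambient dimension $2d\log n/\beta_*^2$, where for large $\rho$
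$$\beta_*^2=\begin{cases}2\log\rho-\log\log\rho+O(1)&\text{for BP},\\2\log\rho+3\log\log\rho+O(1)&\text{for OMP}.\end{cases}$$
For OMP this describes the window containing the transition. The leading terms agree, which is why bounds with loose constants do not separate the methods. In terms of sample size, however, the gap is unbounded.

## 4. Relationships with Other Methods

**Inradius Conditions.** The geometric conditions of [14, 19] replace each margin by a common lower bound, the inradius. Only the number of directions then distinguishes the methods, and it favors BP. Equation (1) and Lemma 3 show what this replacement discards.

The synthetic experiments of [19], with $n=5$, $d=6$ and $D=9$, favor BP. They do not conflict with our results. Theorem 2 concerns the certificate of BP, and Theorem 3 requires many subspaces.

**Nearest Neighbors.** Thresholding-based subspace clustering [8] joins $x$ to the $k$ points with the largest absolute inner products with it. These are all own points exactly when no foreign point violates a slab with normal $x$, whose exposure has the law of $U_{(k)}$.

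The law of a rotation invariant random slab is determined by that of its exposure. Hence, for any foreign points, *the dual certificate holds with exactly the probability that the $d$ nearest neighbors of $x$ lie in $S$.* For isotropic foreign points and $k\le d$, the proof of Theorem 2 also shows that $k$ steps of OMP are at least as likely to be error free as $k$ nearest neighbors.

**Lasso.** In practice BP is often replaced by minimizing $\|c\|_1+\frac\lambda2\|x-Xc\|^2$. Here the dual solution is $\lambda$ times the residual, so it lies in $S$ whenever $c$ is subspace preserving. This gives a finite-sample comparison of the algorithms: no fixed $\lambda$ finds appreciably more error-free neighbors than OMP.

**Theorem 4.** *For isotropic foreign points, every $\lambda>0$ and all $1\le\ell<k\le d$,*
$$\begin{aligned}&\Pr(\text{some Lasso solution is subspace preserving with at least }k\text{ nonzeros})\\&\qquad\le\Pr(\text{the first }\ell\text{ selections of OMP lie in }S)+2e^{-(k-\ell)^2/(32k)}.\end{aligned}$$

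## 5. Conclusion and Future Work

The residual and dual certificates have the same exposure, and the residual certificate has the better shape. With many random subspaces, OMP consequently succeeds where BP fails. Our statements concern a given point, or the fraction of correctly represented points, for noiseless uniform data. They do not address graph connectivity. The constants in Lemma 3 are not optimized, and the exact threshold of OMP at fixed density is not determined here.

# Appendices

## A. Proof of Lemma 1

Almost surely, any $d$ of the vectors $x,a_1,\dots,a_M$ are linearly independent. For $|I|<d$, let $q_I\ne0$ be the component of $x$ orthogonal to $\{a_i:i\in I\}$. Its direction is uniform, so $\langle q_I,y\rangle\ne0$ almost surely for each foreign $y$ with $Py\ne0$. For $j\notin I$, the variable $|\langle q_I,a_j\rangle|$ has no atoms given all other points. Hence there are no ties involving own points.

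As long as OMP selects own points, its residuals are the $q_i$. It first selects a foreign point at the first step $i$ where $|\langle w_i,y\rangle|>h_i$ for some foreign $y$. This proves the statement about selections.

Suppose a foreign point is selected, and let $y$ be the first, so that $Py\ne0$. The selected own points form a set $I$ with $|I|<d$. If the output were supported on $I$, the final residual would be $q_I$. But that residual is orthogonal to $y$, a contradiction. This proves part 1.

For $|I|=d$, write $x=\sum_{i\in I}c_ia_i$, where every $c_i\ne0$. Define $\nu_I\in S$ by $\langle\nu_I,a_i\rangle=\operatorname{sign}c_i$ for $i\in I$. Call $I$ *optimal* if $|\langle\nu_I,a_j\rangle|\le1$ for all $j\notin I$. By linear programming duality, the support of a basic BP solution on the own points is optimal. For any optimal $I$, complementary slackness forces $\nu=\nu_I$. Two optimal sets would give $|\langle\nu_I,a_j\rangle|=1$ for some $j\notin I$, a null event. So there is exactly one optimal set, and $\nu$ is unique.

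By rotation invariance, $|\langle\nu,y_l\rangle|\ne1$ almost surely. If $Z_{\rm BP}=0$, then $\nu$ is dual optimal for the full problem and all foreign constraints are slack. Complementary slackness gives part 2. ∎

## B. Proof of Theorem 1

For OMP we use the argument of [7, 17]. Put $K_0=S$. Condition on $x$ and on the indices and positions of the first $k<d$ selections. These determine $K_k$ and $w_{k+1}$. The other $M-k$ points are independent and uniform on $K_k\cap\mathbb S$, and under this law $|\langle w_{k+1},\cdot\rangle|$ has a continuous distribution. Therefore $\sigma(K_{k+1})/\sigma(K_k)$ is distributed as the maximum of $M-k$ uniform variables, independently of the past. The sequence $1-U_{(k)}$ obeys the same recursion.

For BP we follow [1]. Let $V$ be the exposure of the slab defined by $\nu_{\{1,\dots,d\}}$. Its law does not depend on $M$. Since exactly one set is optimal,
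$$\binom Md\,\mathbb E(1-V)^{M-d}=1\qquad\text{for every }M\ge d.$$
These moments determine the law of $V$, and the density $d\,v^{d-1}$ on $[0,1]$ has them. Summing over the possible optimal sets, $U(K_{\rm BP})$ has density $\binom Md d\,v^{d-1}(1-v)^{M-d}$, which is the density of $U_{(d)}$. ∎

## C. Proof of Lemma 2

As in [10], we bound the product of width and perimeter and then integrate.

Latitude on $\mathbb S$ has density $f(\xi)=c_d\cos^{d-2}\xi$ on $(-\pi/2,\pi/2)$. Put $T(\xi)=\int_\xi^{\pi/2}f$. Let $\operatorname{Per}$ denote boundary area divided by the area of $\mathbb S$. The classical spherical isoperimetric inequality says that a set of measure $T(\xi)$ has perimeter at least $f(\xi)$.

Write $K=\bigcap_j\{|\langle e_j,z\rangle|\le r_j\}$, with unit vectors $e_j$ and $r_1=\min_jr_j=\sin\omega$. Let $E=\mathbb S\setminus K$ have measure $2T(\alpha)$. Then $0<\alpha\le\omega<\pi/2$.

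**Step 1.** We claim that
$$\tan\omega\cdot\operatorname{Per}(E)\ge2\tan\alpha\cdot f(\alpha).\tag{C.1}$$
Take $e_1$ as the pole and cut $E$ at latitude $\xi\in[0,\omega]$. Let the upper and lower pieces have measures $T(u(\xi))$ and $T(v(\xi))$. By symmetry $u(0)=\alpha$. Since $E$ contains the cap above latitude $\omega$, we have $u(\omega)=\omega$.

The function $u$ is nondecreasing and Lipschitz, and for almost every $\xi$ the cut has normalized area $f(u)u'$. Choose such a $\xi$ with $u'(\xi)\le1-\alpha/\omega$. Isoperimetry for the two pieces gives
$$\operatorname{Per}(E)+2f(u)u'\ge f(u)+f(v).$$
Put $\mu=\tan\alpha/\tan\omega\le\alpha/\omega$. Then
$$\operatorname{Per}(E)\ge f(v)-f(u)+2\mu f(u).\tag{C.2}$$

Let $\delta=T(\alpha)-T(u)=T(v)-T(\alpha)$ and $R=\tan\circ\,T^{-1}$. Since $f'(\xi)=-(d-2)\tan\xi\,f(\xi)$,
$$f(v)-f(u)=(d-2)\int_0^\delta\big[R(T(\alpha)-s)+R(T(\alpha)+s)\big]\,ds.$$
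The function $R$ is decreasing, and $|R'(r)|=1/(c_d\cos^dT^{-1}(r))$ increases with $|r-\frac12|$. As $T(\alpha)\le\frac12$, the bracket is nondecreasing in $s$, so it is at least $2\tan\alpha$. Also $f(\alpha)-f(u)\le(d-2)\delta\tan\omega$, because $u\le\omega$. Hence $f(v)-f(u)\ge2\mu(f(\alpha)-f(u))$. Substituting in (C.2) proves (C.1).

**Step 2.** For $1\le t<1/r_1$, write $U(tK)=2T(\alpha_t)$ and $\sin\omega_t=tr_1$. Let $F(z)=\max_j|\langle e_j,z\rangle|/r_j$. Its spherical gradient is nonzero almost everywhere. On $\{F=t\}$, wherever the gradient exists, its norm is at most $\sqrt{r_1^{-2}-t^2}=t/\tan\omega_t$. By the coarea formula, $U(tK)$ is absolutely continuous, and for almost every $t$,
$$2tf(\alpha_t)\alpha_t'\ge\tan\omega_t\cdot\operatorname{Per}(\mathbb S\setminus tK)\ge2\tan\alpha_t\cdot f(\alpha_t).$$
Thus $(\sin\alpha_t)/t$ is nondecreasing, and $\sin\alpha_t\ge t\sin\alpha$. This is the assertion, since $K'$ has half-width $\sin\alpha$. For $t\ge1/r_1$ we have $U(tK)=0$. ∎

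## D. Proof of Theorem 2

For $0<s\le1$, put $\varphi_s(u)=\tau_d(\tau_d^{-1}(u)/s)$, and put $\varphi_0=0$. Let $\theta$ have law $\sigma$. For each fixed finite intersection of slabs $K$ with $0<U(K)<1$, Lemma 2 gives
$$\Pr(s\theta\notin K)\le\varphi_s(U(K)),\quad\text{with equality for a slab}.\tag{D.1}$$

**Part 1.** Both safe regions have rotation invariant laws. We may therefore replace $Py$ by $\|Py\|\theta$ with $\theta$ independent. Now apply (D.1) and Theorem 1.

**Part 2.** Given $K$, the violations are independent events. By (D.1), the $l$th has probability at most $\mathbb E\varphi_{\|Py_l\|}(u)$ evaluated at $u=U(K)$, with equality for $K_{\rm BP}$. By Theorem 1 we can couple the two regions to have equal exposure. The violation indicators can then be coupled monotonically.

**Part 3.** Let $\psi=\tau_D\circ\tau_d^{-1}$. As $h\to1$, $\tau_m(h)$ is asymptotic to a constant times $(1-h^2)^{(m-1)/2}$. Hence $\psi(u)\sim Cu^\kappa$ as $u\to0$, and
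$$\mathbb EZ_{\rm BP}/L=\mathbb E\psi(U_{(d)})\sim CM^{-\kappa}\,\Gamma(d+\kappa)/\Gamma(d).$$

Since $\tau_d(h_k)\le U(K_d)$, all margins exceed $\cos(\pi/6)$ outside an event of probability exponentially small in $M$. In that case $0\le\langle w_i,w_k\rangle<\frac12$ for $i\ne k$, by (E.1) below. The caps $\{\pm\langle w_k,\cdot\rangle>h_k\}$ are then disjoint on the unit sphere of $\mathbb R^D$. Their total measure is $\sum_k\psi(U(K_k)-U(K_{k-1}))$. Each spacing has the law of $U_{(1)}$, so
$$\mathbb EZ_{\rm OMP}/L\sim d\,CM^{-\kappa}\,\Gamma(1+\kappa).$$
Dividing gives the stated product. ∎

## E. Proof of Lemma 3

Write $b_i=\sqrt d\,h_i$ and $p=p(\rho)$. Let $k$ be an index where $b=\min_ib_i$ is attained.

**Step 1: two typical events.** By Theorem 1 and the concentration of uniform order statistics, with probability tending to one,
$$\max_{j\le d}|U(K_j)-j/M|\le d^{-1/3}.$$

Next let $m=\lfloor d/2\rfloor$. The squared distance from $x$ to the span of $m$ given own points is $\mathrm{Beta}(\frac{d-m}2,\frac m2)$. For $d\ge4$, bounding its density shows that the distance is below $\epsilon\le1$ with probability at most $(2\epsilon)^{d/2}$. There are at most $(2eM/d)^{d/2}$ such spans. Since $4e<12$, with probability tending to one,
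$$\|q_m\|\ge1/(12\rho).$$

Fix $x,a_1,\dots,a_M$ satisfying both properties. All $o(1)$ terms below are uniform over such configurations.

**Step 2: a Gaussian process.** For $i\le j$ we have $\langle q_i,q_j\rangle=\|q_j\|^2$. Also $\|q_j\|^2\le(1-h_j^2)\|q_{j-1}\|^2$. Therefore
$$\langle w_i,w_j\rangle=\frac{\|q_{j-1}\|}{\|q_{i-1}\|}\le\prod_{l=i}^{j-1}\sqrt{1-h_l^2}\le e^{-(j-i)b^2/(2d)}.\tag{E.1}$$
Let $g$ be standard Gaussian in $S$, and put $G_i=\langle w_i,g\rangle$. By (E.1), $(G_i)$ is a stationary Ornstein–Uhlenbeck process with covariance $e^{-|s-s'|}$, sampled at the times $s_i=-\log\|q_{i-1}\|$ (compare [6]). In particular it is a Markov chain.

Let $H$ be the first $i$ with $|G_i|>b_i$, and let $H=\infty$ if there is none. We claim that
$$\Pr(H\le j)=j/M+o(1)\quad\text{uniformly in }0\le j\le d.\tag{E.2}$$
Indeed, with $\theta=g/\|g\|$,
$$\max_i|G_i-\sqrt d\langle w_i,\theta\rangle|=\big|1-\sqrt d/\|g\|\big|\max_i|G_i|\le d^{-1/4}$$
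with probability $1-o(1)$. Nazarov's inequality [3, 11] states that for any centered Gaussian vector $Y\in\mathbb R^r$ with unit variances, any $z\in\mathbb R^r$ and any $\delta>0$,
$$\Pr(Y_i\le z_i+\delta\ \forall i)-\Pr(Y_i\le z_i\ \forall i)\le\delta(\sqrt{2\log r}+2).$$
Applied to $(\pm G_i)_{i\le j}$, it gives $\Pr(H\le j)=U(K_j)+o(1)$, proving (E.2).

Since $|G_k|>b$ implies $H\le k$, we obtain
$$Q(b)\le k/M+o(1),\qquad\text{and so}\qquad b\ge p-o(1).\tag{E.3}$$

**Step 3: a strict gain at every density.** If $k\le2d/3$, then $Q(b)\le2/(3\rho)+o(1)$ by (E.3). Otherwise let $j=\lfloor d/3\rfloor$. By (E.2), the event
$$\mathcal E=\{H\le j,\ |G_j|\le p(6\rho)\}$$
has probability at least $1/(6\rho)-o(1)$.

Condition on $G_1,\dots,G_j$. On $\mathcal E$, the variable $G_k$ is normal with mean at most $p(6\rho)$ in absolute value. By (E.1) and (E.3), its variance lies in $[1-e^{-p^2/4},1]$ for large $d$. Hence $|G_k|\le p/2\le b$ with conditional probability at least some $c=c(\rho)>0$.

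The events $\mathcal E\cap\{|G_k|\le b\}$ and $\{|G_k|>b\}$ are disjoint subsets of $\{H\le d\}$. So in both cases,
$$Q(b)\le\frac{\max\{2/3,\,1-c/6\}}{\rho}+o(1).$$
This gives the lower bound with some $\rho_->\rho$.

**Step 4: the gain at large density.** Let $\rho$ be large, so that $b$ is large by (E.3). Put $J=\lceil144d/b^4\rceil$. We show that
$$\Pr(H\le k-J\mid G_k=z)\le\tfrac12\qquad\text{for }b\le|z|\le b+1/b.\tag{E.4}$$
This is trivial if $k\le J$. Otherwise let $\gamma_i=\langle w_i,w_k\rangle$, which increases with $i\le k$. Split the indices $i\le k-J$ into two groups.

*Indices with $\gamma_i\le1/b$.* If there are any, let $j$ be the last and put $\gamma=\gamma_j$. By the Markov property, conditioning on $G_k=z$ multiplies the law of $(G_1,\dots,G_j)$ by a density $\Lambda$. It is the ratio of the $N(\gamma z,1-\gamma^2)$ and $N(0,1)$ densities at $G_j$. A Gaussian integral gives
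$$\mathbb E\Lambda^2=(1-\gamma^4)^{-1/2}e^{\gamma^2z^2/(1+\gamma^2)}\le3$$
for large $b$. By Cauchy–Schwarz and (E.2), the conditional probability of $H\le j$ is at most $\sqrt{6/\rho}$.

*Indices with $\gamma_i>1/b$.* Put $t_i=\gamma_i^{-2}-1$. By (E.1), $144/b^2\le t_i\le b^2$. Comparing covariances shows that the variables $G_i/\gamma_i-G_k$ are independent of $G_k$ and jointly distributed as $B(t_i)$, for a standard Brownian motion $B$. Since $b_i\ge b$, a crossing at $t=t_i$ requires
$$|B(t)|>b(\sqrt{1+t}-1)-1/b\ge\tfrac b3\min(t,\sqrt t).$$
Here we used $\sqrt{1+t}-1\ge\frac25\min(t,\sqrt t)$ and $b\ge12$.

By the reflection principle, this happens somewhere in $[s,2s]$ with probability at most $2e^{-b^2\min(s,1)/36}$. Summing over $s=2^l\cdot144/b^2\le b^2$ gives at most
$$2\sum_{l\ge0}e^{-4\cdot2^l}+2(1+4\log_2b)e^{-b^2/36}<\tfrac14$$
for large $b$. Together the two groups give (E.4).

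Since $Q(b+1/b)\le Q(b)/e$, (E.4) and (E.2) imply
$$\tfrac14Q(b)\le\Pr(|G_k|>b,\ H>k-J)\le\Pr(k-J<H\le k)\le\frac{144}{\rho p^4}+o(1).$$
As $p^2\sim2\log\rho$, we may take $\rho_-=\rho\log^2\rho/200$ for large $\rho$.

**Step 5: the upper bound.** Assume $b\ge2$. The Ornstein–Uhlenbeck process can be written as $e^{-s}B(e^{2s})$. By stationarity and reflection, it leaves $[-b,b]$ during a given interval of length $b^{-2}$ with probability at most
$$2Q(be^{-1/b^2})\le2Q(b-1/b).$$
By Step 1, $s_i\le\log(12\rho)$ for $i\le m$. Therefore
$$\frac1{2\rho}-o(1)\le\Pr(H\le m)\le2\big(1+b^2\log(12\rho)\big)Q(b-1/b).$$
The right side tends to zero as $b\to\infty$, which gives a finite $\rho_+$ for every $\rho$.

For large $b$ we have $Q(b-1/b)\le3Q(b)$, and $b^2Q(b)$ is decreasing. So if $\rho$ is large and $b\ge p(30\rho\log^2\rho)$, the right side is at most $13/(30\rho)$. This is a contradiction for large $d$. ∎

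## F. Proof of Theorem 3 and Corollary 1

Condition on $S$ and its points. Every foreign point is uniform on the unit sphere of $\mathbb R^D$. Choose one point from each other subspace. These $n-1$ *representatives* are also independent.

For fixed $b>0$,
$$\tau_D(b/\sqrt d)=n^{-b^2/\beta^2+o(1)}.\tag{F.1}$$
The upper bound follows from $\tau_D(h)\le2e^{-Dh^2/2}$. For the lower bound, integrate the coordinate density, which is of order $\sqrt D(1-t^2)^{(D-3)/2}$, over $[h,h+D^{-1/2}]$. Note also that $d$ and $D$ are $n^{\eta+o(1)}$, and $L=n^{1+\eta+o(1)}$.

**Success.** Outside events of vanishing probability, (1), Lemma 3 and (F.1) bound the conditional means of $Z_{\rm BP}$ and $Z_{\rm OMP}$ by
$$n^{1+\eta-p(\rho)^2/\beta^2+o(1)}\qquad\text{and}\qquad n^{1+2\eta-p(\rho_-)^2/\beta^2+o(1)}.$$
The second uses a union bound over the $d$ directions. Both success statements follow from Lemma 1.

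**Failure of OMP.** The number of representatives violating the narrowest slab of $K_{\rm OMP}$ is binomial. By Lemma 3, with probability tending to one its mean is at least $n^{1-p(\rho_+)^2/\beta^2+o(1)}$, which diverges. Lemma 1 applies again.

**Failure of BP.** Let $Z$ be the number of representatives violating $K_{\rm BP}$. It is binomial with mean $n^{1-p(\rho)^2/\beta^2+o(1)}$. The limiting exponent exceeds $\eta$, so $Z\ge3D$ with probability tending to one.

Suppose some BP solution is subspace preserving. Then the full problem and the problem on the own points have the same value. The projection onto $S$ of a full dual solution is therefore optimal for the own points, and equals $\nu$. So the full dual solution is $\nu+\zeta$ with $\zeta\in S^\perp$.

Change signs so that each violating representative has $\langle\nu,y\rangle>1$. Dual feasibility forces $\langle\zeta,y\rangle<0$ for all of them. Their components in $S^\perp$ thus lie in an open half-space. Given all projections onto $S$, the directions of these components are independent and uniform. By Wendel's theorem [18], $Z$ such directions in dimension $D-d$ lie in an open half-space with probability
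$$2^{-(Z-1)}\sum_{i<D-d}\binom{Z-1}i.$$
This tends to zero uniformly over $Z\ge3D$, which proves the theorem.

For the corollary, let $\rho'\in(1,\rho_-)$; the choice $\rho'=\rho$ is allowed. Pick $\beta$ with $p(\rho')<\beta<p(\rho_-)$. Then pick $\eta>0$ so small that $(1-\eta)\beta^2>p(\rho')^2$ and $(1+2\eta)\beta^2<p(\rho_-)^2$. Take $A=1/\eta$ and $C=2/(\eta\beta^2)$. All data points have the same success probability, so Markov's inequality gives the convergence of the fractions. ∎

## G. Proof of Theorem 4

The own points are almost surely in general position, so the Lasso on them has a unique solution [15]. Let $I$ be its support and $\nu_\lambda$ be $\lambda$ times its residual. Let $V$ be the exposure of $\{z\in S:|\langle\nu_\lambda,z\rangle|\le1\}$. A subspace-preserving solution of the full Lasso must equal this solution. The optimality conditions then require that no foreign point violate this region.

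We use the change of sample size from [2]. The support equals a given set $I_0$ exactly when the Lasso on $I_0$ has full support and the remaining own points lie in its region. Hence
$$\Pr(|I|=j,\ V\in du)=\binom Mj(1-u)^{M-j}\,m_j(du),$$
with measures $m_j$ that do not depend on $M$. The same formula with $M+J$ points has total mass one. For $k\le j\le M$,
$$\binom{M+J}j\Big/\binom Mj\ge\Big(1-\frac k{M+J}\Big)^{-J}.$$
Therefore, for $u_0\le k/(M+J)$,
$$\Pr(|I|\ge k,\ V\le u_0)\le\Big(\frac{1-k/(M+J)}{1-u_0}\Big)^J\le e^{-J(k/(M+J)-u_0)}.$$

Let $\epsilon=(k-\ell)/k$. We may assume $\epsilon^2k\ge8$, since otherwise the theorem is trivial. Take $u_0=(1-\epsilon/2)k/M$ and $J=\lceil\epsilon M/8\rceil\le\epsilon M/4$. The last bound is then at most $e^{-\epsilon^2k/32}$. By Theorem 1 and the Chernoff bound,
$$\Pr(U(K_\ell)>u_0)=\Pr(\mathrm{Bin}(M,u_0)<\ell)\le e^{-\epsilon^2k/8}.$$

Let $\pi(u)$ be the probability that no foreign point violates a slab of exposure $u$. It is nonincreasing in $u$. The Lasso event thus has probability at most $\pi(u_0)+e^{-\epsilon^2k/32}$. By (D.1) and Lemma 1, the OMP event has probability at least $\mathbb E\pi(U(K_\ell))\ge\pi(u_0)-e^{-\epsilon^2k/8}$. ∎

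## References

[1] M. C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.*, 2008.

[2] M. C. Campi and S. Garatti. Wait-and-judge scenario optimization. *Math. Program.*, 2018.

[3] V. Chernozhukov, D. Chetverikov and K. Kato. Detailed proof of Nazarov's inequality. arXiv preprint, 2017.

[4] E. Dyer, A. Sankaranarayanan and R. Baraniuk. Greedy feature selection for subspace clustering. *JMLR*, 2013.

[5] E. Elhamifar and R. Vidal. Sparse subspace clustering: algorithm, theory, and applications. *IEEE TPAMI*, 2013.

[6] A. Fletcher and S. Rangan. Orthogonal matching pursuit: a Brownian motion analysis. *IEEE Trans. Signal Process.*, 2012.

[7] D. A. S. Fraser. Sequentially determined statistically equivalent blocks. *Ann. Math. Statist.*, 1951.

[8] R. Heckel and H. Bölcskei. Robust subspace clustering via thresholding. *IEEE Trans. Inf. Theory*, 2015.

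[9] R. Heckel, M. Tschannen and H. Bölcskei. Dimensionality-reduced subspace clustering. arXiv:1507.07105.

[10] R. Latała and K. Oleszkiewicz. Gaussian measures of dilatations of convex symmetric sets. *Ann. Probab.*, 1999.

[11] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.

[12] D. P. Robinson, R. Vidal and C. You. Basis pursuit and orthogonal matching pursuit for subspace-preserving recovery: theoretical analysis. arXiv:1912.13091.

[13] K. Schnass. Average performance of orthogonal matching pursuit (OMP) for sparse approximation. *IEEE Signal Process. Lett.*, 2018.

[14] M. Soltanolkotabi and E. Candès. A geometric analysis of subspace clustering with outliers. *Ann. Statist.*, 2012.

[15] R. J. Tibshirani. The lasso problem and uniqueness. *Electron. J. Statist.*, 2013.

[16] M. Tschannen and H. Bölcskei. Noisy subspace clustering via matching pursuits. *IEEE Trans. Inf. Theory*, 2018.

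[17] J. W. Tukey. Non-parametric estimation II. Statistically equivalent blocks and tolerance regions: the continuous case. *Ann. Math. Statist.*, 1947.

[18] J. G. Wendel. A problem in geometric probability. *Math. Scand.*, 1962.

[19] C. You, D. P. Robinson and R. Vidal. Scalable sparse subspace clustering by orthogonal matching pursuit. *CVPR*, 2016. arXiv:1507.01238.
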